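# Large and deep facets from an optimization oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** Chvátal, Cook and Espinoza turn a cutting plane into a facet by means of an optimization oracle, and ask whether this can be done so that the facet is a good one, for instance one of large area. We answer the question for full-dimensional 0–1 polytopes in $\mathbb R^n$, allowing randomization and charging only for oracle calls. Let the number of calls $Q$ be at least a fixed polynomial in $n$. If $Q=2^{o(n)}$, then the best worst-case approximation ratio for the area of a violated facet is $n!/Q^{1+o(1)}$, up to a factor $n^{O(\log n)}$, and random shooting attains it. For fixed $\varepsilon>0$, the ratio is still $n!/2^{O(n)}$ after $2^{(1-\varepsilon)n}$ calls. For Euclidean violation and $Q\le2^n$, the best ratio is $n^{(n-\log_2Q)/2+o(n)}$. The upper bound here rests on an estimate for the width of a 0–1 polytope with many vertices, obtained from the reverse Minkowski theorem.

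**Mathematics Subject Classification** 90C10 · 90C57 · 90C60 · 52B12

## 1 Introduction

Let

$$P=\operatorname{conv}(X),\qquad X\subseteq\{0,1\}^n,$$

be a full-dimensional polytope, and let $x^*\in[0,1]^n\setminus P$ be rational. Our only access to $P$ is an *optimization oracle*, which takes a linear objective and returns a point of $X$ that maximizes it. A facet $F$ defined by $a^Tx\le\beta$ is *violated* if $a^Tx^*>\beta$. Its *area* is its $(n-1)$-dimensional volume, and its *depth* is $(a^Tx^*-\beta)/\|a\|$. Norms are Euclidean and logarithms are to base 2.

Computing a violated facet from an oracle is a central step in the local-cuts method of Applegate et al. [2]. Chvátal, Cook and Espinoza [9] carried the method over to mixed-integer programming. Their procedure repeatedly tilts a valid inequality, with a free choice of direction in each round. In Sect. 3.3 of [9] they point out that the final facet may have very small violation, and they ask for rules that yield a facet with prescribed properties, naming large area as an example.

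Several ways of selecting facets have been studied. The target cuts of Buchheim et al. [5] use the facet met by the segment from an interior point to $x^*$; see also Conforti and Wolsey [10]. Cadoux [6] computes deep facet-defining disjunctive cuts, and Chen et al. [8] use tilting to strengthen Dantzig–Wolfe cuts. Shooting experiments, going back to Kuhn and used by Gomory et al. [13], rank facets by how often a random ray hits them. We know of no earlier work that determines how closely an oracle procedure can approach the largest or the deepest violated facet.

To pose this problem, call a randomized algorithm a *$Q$-call procedure* if it receives $x^*$, makes at most $Q$ oracle calls, and outputs an inequality. All other computation is free. Let $\rho_{\rm area}(n,Q)$ be the infimum of the numbers $\rho$ for which some $Q$-call procedure has the following guarantee: for every $P$, $x^*$ and oracle, with probability at least $1/2$, the output defines a violated facet whose area is at least $1/\rho$ times that of any other violated facet. Define $\rho_{\rm depth}(n,Q)$ in the same way. Throughout, $n$ is large and $n^\gamma\le Q\le2^n$, where $\gamma$ is a sufficiently large absolute constant.

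Every facet has area between $1/(n-1)!$ and $\sqrt n$, so an arbitrary violated facet has ratio at most $n!$. We show that little can be gained over this. When $Q=2^{o(n)}$,

$$\frac{n!}{Q^{1+o(1)}\,n^{O(\log n)}}\ \le\ \rho_{\rm area}(n,Q)\ \le\ \frac{n^{O(1)}\,n!}{Q}.\tag{1}$$

The ratio remains $n!/2^{O(n)}$ at $Q=2^{(1-\varepsilon)n}$, for every fixed $\varepsilon>0$, although $2^n$ calls reveal all of $X$. For depth, the exponent falls linearly in $\log Q$:

$$\rho_{\rm depth}(n,Q)=n^{(n-\log Q)/2}\,2^{\pm O(n\log\log n)}.\tag{2}$$

Both lower bounds hold even if the procedure is given a violated supporting inequality to start from. They therefore cover every oracle-based rule for choosing the tilting directions in [9].

Section 2 collects the facts about oracles that we need. We treat area in Sect. 3 and depth in Sect. 4, and close in Sect. 5 with some questions.

## 2 Working with an optimization oracle

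Our algorithms use four standard operations.

**Lemma 1** *The following tasks can be carried out with an optimization oracle for $P$.*

(a) *Find $n+1$ affinely independent vertices, using $O(n)$ calls.*

(b) *List $N$ vertices, or all of them if there are fewer, using at most $2nN$ calls.*

(c) *Intersect $P$ with a rational line of encoding length $n^{O(1)}$, using $n^{O(1)}$ calls.*

(d) *Given an interior point $x^0$ of encoding length $n^{O(1)}$ and any rational ray from $x^0$, find a facet containing the point where the ray leaves $P$, using $n^{O(1)}$ calls.*

*Proof* For (a), repeatedly maximize and minimize a nonzero linear function that is constant on the vertices found so far. For (b), one call decides whether some vertex has prescribed initial coordinates, so depth-first search applies. Part (c) follows from the equivalence of optimization and separation [14, Chap. 6].

In (d), the oracle solves the separation problem for the polar of $P-x^0$. The required facet corresponds to a vertex of this polar that is optimal in the direction of the ray. By Frank and Tardos [12], the direction can be replaced by one of encoding length $n^{O(1)}$ having the same optimal vertices. An optimal vertex can then be found by [14, Chap. 6]. □

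The lower bounds hide a random change in a fixed instance. This is a familiar method for oracle problems; see Jensen and Korte [15] and, for linear optimization oracles, Bruggmann and Zenklusen [4]. Our changes only delete vertices.

**Lemma 2** (Hidden deletions) *Let $D$ be a random subset of $X$ containing each point with probability at most $1/(5Q)$, and suppose $P_D=\operatorname{conv}(X\setminus D)$ is always full-dimensional. Fix $x^*$ and a $Q$-call procedure. Then there are a value of $D$ and an oracle for $P_D$ such that, with probability at least $3/5$, the output either does not define a facet of $P_D$ or also defines a facet of $P$.*

*Proof* Let all oracles break ties lexicographically. Fix the random choices of the procedure and run it on $P$. Mark the vertices returned by the oracle. If the output is not valid for $P$, also mark one vertex that violates it.

With probability at least $1-(Q+1)/(5Q)\ge3/5$, the set $D$ contains no marked vertex. The run on $P_D$ is then identical to the run on $P$. If its output defines a facet of $P_D$, no marked vertex violates it, so it is valid for $P$. Since $P_D\subseteq P$ and both are full-dimensional, it defines a facet of $P$. Averaging over the random choices gives the required $D$. □

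Any additional input that does not depend on $D$, such as a common starting inequality, can be regarded as part of the procedure.

## 3 Obtaining facets of large area

### 3.1 Random shooting

Deleting coordinate $i$ multiplies the area of a facet with unit normal $a$ by $|a_i|$. For some $i$ we have $|a_i|\ge1/\sqrt n$. The projection is then a full-dimensional 0–1 polytope in $\mathbb R^{n-1}$, with volume between $1/(n-1)!$ and $1$. This proves the bounds on area quoted in Sect. 1, and it suggests Algorithm 1.

---

**Algorithm 1** $\texttt{SHOOT}(x^*,R)$

1. Let $x^0$ be the barycenter of $n+1$ affinely independent vertices.
2. Record a facet through which the ray from $x^0$ to $x^*$ leaves $P$.
3. Repeat the following $R$ times.
   - Choose $i\in\{1,\dots,n\}$ and $z\in[0,1]^{n-1}$ uniformly.
   - Intersect $P$ with the line parallel to axis $i$ whose other coordinates are $z$.
   - If the intersection is nonempty, record a facet through each endpoint.
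4. Return a recorded violated facet of largest area.

---

**Lemma 3** $\rho_{\rm area}(n,Q)\le n^{O(1)}n!/Q$.

*Proof* Let $F^*$ be a violated facet of largest area $A$. In each repetition, the line crosses the relative interior of $F^*$ with probability at least $A/n^{3/2}$, and then $F^*$ is recorded.

To implement a repetition, consider the arrangement of all hyperplanes spanned by 0–1 points in $\mathbb R^{n-1}$. Almost surely $z$ lies in an open cell. Replace $z$ by a point of that cell with encoding length $n^{O(1)}$. This does not change which facet projections contain $z$. By Lemma 1(c) and (d), a repetition takes $n^{O(1)}$ calls.

Exact areas are not available in step 4, so we implement that step with estimates. For a facet $F$ with unit normal $a$, the probability of a relative-interior crossing in one repetition is

$$p_F=\operatorname{area}(F)\,\|a\|_1/n.$$

We return the violated facet recorded most often in step 3, counting a facet at most once per repetition, if some violated facet is recorded at least twice. Otherwise we return the facet from step 2. Since $z$ lies in an open cell, all facets recorded in step 3 come from relative-interior crossings.

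If $A<8n/R$, then every violated facet has ratio at most $8\,n!/R$. Suppose that $A\ge8n/R$, and put $\lambda=Rp_{F^*}\ge8$. We distinguish two cases.

- If $\lambda<n^4$, then $A<n^5/R$, and every violated facet has ratio at most $n^4n!/R$.
- If $\lambda\ge n^4$, apply Chernoff's bounds to all facets, of which there are at most $2^{n^2}$. With probability $1-o(1)$, the facet $F^*$ is recorded more than $\lambda/2$ times, while each $F$ with $p_F\le p_{F^*}/4$ is recorded at most $\lambda/2$ times. The returned facet then has $p_F>p_{F^*}/4$, and hence area at least $A/(4\sqrt n)$.

We can afford $R\ge Q/n^{O(1)}$ repetitions. Since $Q\le2^n$, the claimed bound follows in all cases. □

### 3.2 Building a polytope with small violated facets

We lift a cube so that its lower hull consists of simplices of minimum volume, and store the heights in $O(\log n)$ additional binary coordinates. Put

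$$b=\lceil8\log n\rceil,\qquad m=2b+1,\qquad d=n-m-1,\qquad K=d^4.$$

*Heights.* Partition $\{1,\dots,d\}$ into intervals, called *blocks*. For $z\in\mathbb R^d$, let $y_i$ be the sum of those $z_j$ for which $j\le i$ and $j$ is in the block of $i$. Set $y_0=0$. The map $z\mapsto(y_1,\dots,y_d)$ is unimodular, and each $z_i$ is a difference of two coordinates of $y$.

Fix a set $E$ of pairs $(i,j)$ with $0\le i<j\le d$. The blocks and $E$ will be chosen later. On $\{0,1\}^d$ define

$$h(z)=\sum_{0\le i<j\le d}(y_j-y_i)^2,\qquad g(z)=\sum_{(i,j)\in E}(y_j-y_i)^2,$$

$$f=Kg+h,\qquad f^+=Kg+K.$$

Since $0\le g\le h<K$, these integer-valued functions satisfy $0\le f<f^+\le K^2<2^b$.

Call $z,z'\in\{0,1\}^d$ *close* if $|(y_j-y_i)-(y'_j-y'_i)|\le1$ for all $0\le i<j\le d$. The next lemma describes the alcove triangulation of Stanley [20] and Lam and Postnikov [17]. Its proof uses discrete midpoints, as in Murota [18].

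**Lemma 4**

(a) *A set of pairwise close points has at most $d+1$ elements. If it has $d+1$, then in the $y$-coordinates it is a path whose steps are the $d$ unit vectors in some order. In particular, its convex hull has volume $1/d!$.*

(b) *If $z,z'$ are not close, then there are $u,v\in\{0,1\}^d$ with $u+v=z+z'$ and $f(u)+f(v)\le f(z)+f(z')-2$.*

*Proof* For close points, $y_0=y'_0=0$ implies that $y-y'$ or $y'-y$ is a 0–1 vector. A pairwise close set is thus a chain in the coordinatewise order on $y$, and its two ends differ by a 0–1 vector. This gives (a).

For (b), let $u$ and $v$ have $y$-coordinates $\lceil(y+y')/2\rceil$ and $\lfloor(y+y')/2\rfloor$. For each pair $(i,j)$, the values of $y_j-y_i$ at $u$ and $v$ differ by at most one, and they have the same sum as the values at $z$ and $z'$. They therefore lie between those values, which shows that $u,v\in\{0,1\}^d$. The sum of their squares does not increase. It drops by at least two for a pair witnessing that $z,z'$ are not close. □

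*Storing a height.* Name the unit vectors of $\mathbb R^m$ as $e,p_0,\dots,p_{b-1},p'_0,\dots,p'_{b-1}$, and define $c\in\mathbb Z^m$ by

$$c^Te=1,\qquad c^Tp_i=2^i,\qquad c^Tp'_i=-2^i.$$

For an integer $0\le s<2^b$, let $w(s)$ be the sum of the $p_i$ selected by its binary expansion. Thus $c^Tw(s)=s$. Let $W$ consist of the origin and the $2b$ vectors

$$p_i+p'_i,\qquad e+p_0+\dots+p_{i-1}+p'_i\qquad(0\le i<b).\tag{3}$$

All are orthogonal to $c$. A linear function vanishing on them is determined by its value at $e$, by induction on $i$. Hence the $m$ points of $W$ are affinely independent and span $c^\perp$.

*The polytope.* Write points of $\mathbb R^n$ as $(x_0,z,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$. Let $X$ consist of

- the *anchors* $(0,0,q)$, for $q\in W$;
- the *lower points* $(1,z,w(f(z)))$, for $z\in\{0,1\}^d$;
- the *upper points* $(1,z,w(f^+(z)))$, for $z\in\{0,1\}^d$.

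The anchors and the difference between an upper point and its lower point span all $w$-directions. It follows that $P=\operatorname{conv}(X)$ is full-dimensional. With $\bar w$ the barycenter of $W$, set

$$x^*=(0,0,\bar w-\eta e),\qquad \eta=2^{-b-3}/m.$$

This point is in $[0,1]^n$ and violates the valid inequality $c^Tw\ge0$, which is tight at the anchors.

**Lemma 5** *Every violated facet of $P$ is the convex hull of the anchors and the lower points of $d+1$ pairwise close vectors $z$. It is defined by an inequality*

$$c^Tw\ge\alpha_0x_0+\alpha^Tz\tag{4}$$

*whose coefficients have absolute value $n^{O(1)}$.*

*Proof* Write the facet inequality as $a^Tw-\alpha_0x_0-\alpha^Tz\ge\beta$. The anchors have nonnegative slacks, and since $x^*$ is cut off, the average of these slacks is less than $\eta\,a^Te$. Thus $a^Te>0$, and we scale so that $a^Te=1$.

Each anchor now has slack in $[0,m\eta)$. As the origin is an anchor, $|a^Tq|<m\eta$ for all $q\in W$. Put $\delta=a-c$. Subtracting the two vectors in (3), and using $\delta^Te=0$, gives

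$$|\delta^Tp_i|\le2m\eta+\sum_{j<i}|\delta^Tp_j|.$$

Hence $\sum_i|\delta^Tp_i|\le2m\eta(2^b-1)<1/4$, and so

$$|a^Tw(s)-s|<1/4\qquad(0\le s<2^b).\tag{5}$$

By (5), each upper point has larger slack than its lower point, so no upper point is tight. Suppose the lower points of $z$ and $z'$ are tight and $z,z'$ are not close. By (5), the lower points of the vectors $u,v$ in Lemma 4(b) have total slack less than $-2+1$, which is impossible.

There are therefore at most $d+1$ tight lower points. A facet has at least $n=m+d+1$ vertices, so all anchors and exactly $d+1$ lower points are tight. In particular, $\beta=0$ and $a=c$.

Finally, $\alpha_0+\alpha^Tz$ agrees with $f$ along the path in Lemma 4(a). Its slopes in the $y$-coordinates are differences of values of $f$, so they are at most $K^2$ in absolute value. The bound on the coefficients follows. □

### 3.3 Uncovering a large facet

For $t\in\mathbb Z^E$, consider the set

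$$T=\{z\in\{0,1\}^d:\ y_j-y_i\in\{t_{ij},t_{ij}+1\}\text{ for all }(i,j)\in E\}.$$

We call $T$ a *cell* if $T\ne\{0,1\}^d$ and $\operatorname{conv}(T)$ has positive volume. Deleting the lower points of a cell puts all its upper points on one facet.

**Lemma 6** *Suppose a random cell $T$ always satisfies $\operatorname{vol}(\operatorname{conv}T)\ge\nu$, and contains each $z\in\{0,1\}^d$ with probability at most $1/(5Q)$. Then*

$$\rho_{\rm area}(n,Q)\ge\nu\,d!/n^{O(1)}\ge\nu\,n!/n^{O(\log n)}.$$

*Proof* Let $D$ be the set of lower points with $z\in T$. There is an affine function $\ell$ such that

$$g(z)-\ell(z)=\sum_{(i,j)\in E}(y_j-y_i-t_{ij})(y_j-y_i-t_{ij}-1).$$

The right-hand side is zero on $T$ and at least two elsewhere in $\{0,1\}^d$. Thus $f^+=K\ell+K$ on $T$, while $f^+>f\ge K\ell+2K$ off $T$.

Take (4) with $\alpha_0+\alpha^Tz=K\ell(z)+K$. It is valid for $P_D$ and violated by $x^*$. It is tight exactly at the anchors and the upper points of $T$, and these include $m+d+1=n$ affinely independent points. It is strict at the points with $z\notin T$. Hence $P_D$ is full-dimensional, and the inequality defines a violated facet $F_T$.

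Both $F_T$ and the facets in Lemma 5 are convex hulls of the anchors and one point above each element of a set $S\subseteq\{0,1\}^d$. To compare their areas, delete the coordinate belonging to $e$. Since $c^Te=1$, this divides the area by $\|(\alpha_0,\alpha,c)\|$. It maps $\operatorname{conv}(W)$ to a simplex $\Delta\subseteq\mathbb R^{m-1}$ of positive volume.

In the section $x_0=\tau\in(0,1)$ of the projected facet, $z$ ranges over $\tau\operatorname{conv}(S)$. The fiber above each such $z$ contains a translate of $(1-\tau)\Delta$, and equals that translate if $S$ is affinely independent. The projected volume is therefore at least

$$\kappa\operatorname{vol}(\operatorname{conv}S),\qquad\text{where}\quad\kappa=\operatorname{vol}(\Delta)\int_0^1\tau^d(1-\tau)^{m-1}\,d\tau,$$

with equality for affinely independent $S$. So $F_T$ has area at least $\kappa\nu$, whereas every violated facet of $P$ has area at most $n^{O(1)}\kappa/d!$.

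An inequality that defines facets of both polytopes has no larger area on $P_D$ than on $P$. Lemma 2 now gives the first bound. The second follows from $n-d=O(\log n)$. □

It remains to choose the cells.

**Theorem 7** *Let $n^\gamma\le Q=Q(n)\le2^n$.*

(a) *If $\log Q=o(n)$, then the bounds (1) hold.*

(b) *For every $\varepsilon>0$ there is a constant $C$ such that $\rho_{\rm area}(n,Q)\ge n!/C^n$ whenever $n$ is sufficiently large and $Q\le2^{(1-\varepsilon)n}$.*

*Proof* The upper bound in (a) is Lemma 3. For both lower bounds we use $r$ blocks of length $k$, called *long* blocks, and make the remaining blocks singletons.

*Products of slabs.* For (a), put $k=\lfloor n/\log Q\rfloor$, so that $k\to\infty$. Let $r$ be the least integer with $(\sqrt k/2)^r\ge5Q$. Then $r=O(\log Q/\log k)$. Thus $rk=o(n)$, and there is room for the long blocks.

Let $E$ consist of the pairs $(0,j)$ with $j$ last in a long block. Choose the numbers $t_{0j}$ independently and uniformly among the integers within $\sqrt k$ of $k/2$. There are at least $\sqrt k$ choices for each block, and a given $z$ is compatible with at most two. Hence

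$$\Pr[z\in T]\le(2/\sqrt k)^r\le1/(5Q).$$

The polytope $\operatorname{conv}(T)$ is the product of a unit cube and $r$ slabs of the form $\{u\in[0,1]^k:t\le\sum_iu_i\le t+1\}$. By the local limit theorem for sums of uniform variables [11, Sect. XV.5], each slab has volume at least $c_1/\sqrt k$, for an absolute constant $0<c_1<1$. By the minimality of $r$, we may take

$$\nu=\left(\frac{c_1}{\sqrt k}\right)^r\ge\frac{(c_1/2)^r}{3Q\sqrt k}\ge\frac1{Q^{1+o(1)}\sqrt n}.$$

Lemma 6 proves (a).

*Products of simplices.* For (b), let $k$ be a large constant and $r=\lfloor d/k\rfloor$. For each long block $B$, put all pairs from $B\cup\{0\}$ into $E$. We choose the cell independently in each long block, whose indices we rename $1,\dots,k$.

Pick $z\in\{0,1\}^k$ uniformly subject to $z_1=0$. Split the indices into runs, beginning a new run at $1$ and at each $i$ with $z_i=1$. Increase $y_1,\dots,y_k$ by one, one coordinate at a time, taking the runs from left to right and each run from right to left.

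The resulting $k+1$ points stay in the cube. Indeed, $z_1$ changes from $0$ to $1$. For $i\ge2$, coordinate $y_i$ is raised before $y_{i-1}$ if $z_i=0$, and after it if $z_i=1$.

Along this path each difference $y_j-y_i$, $0\le i<j\le k$, takes two consecutive values. Let $t_{ij}$ be the smaller. All points satisfying the corresponding conditions are pairwise close. By Lemma 4(a) in dimension $k$, they are exactly the $k+1$ points of the path, and they span a simplex of volume $1/k!$.

At any stage, the raised indices form a set $\{1,\dots,i_1\}\cup\{i_2+1,\dots,i_3\}$ with $0\le i_1\le i_2\le i_3\le k$. This set and the current point determine the starting point. A given point therefore lies on the path with probability at most $(k+1)^3/2^{k-1}$.

For $k$ large in terms of $\varepsilon$, and then $n$ large, each point of $\{0,1\}^d$ belongs to $T$ with probability at most

$$\bigl((k+1)^3/2^{k-1}\bigr)^r\le2^{-(1-\varepsilon/2)n}\le1/(5Q).$$

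Apply Lemma 6 with $\nu=(k!)^{-r}\ge k^{-n}$. □

*The number of facets.* The lower hull of $f$ covers the cube with simplices of volume $1/d!$, so our polytope has $d!=(n-O(\log n))!$ violated facets. Superexponential facet counts for 0–1 polytopes were first obtained by Bárány and Pór [3]. We recall that Castillo and Ferroni [7] obtain $(n-O(\log n))!$ facets using hypersimplices and permutohedra. We claim no novelty for this count, or for spending logarithmically many coordinates to reach it.

## 4 The depth problem

A target cut has good depth if its ray starts far from the boundary of $P$. Such a starting point need not exist, since a 0–1 simplex can have width $n^{-n/2}2^{O(n)}$ [1]. We show that a very thin 0–1 polytope has few vertices, so that a procedure can afford to list them.

### 4.1 Many vertices force large width

The *width* of $X$ is $\min_{\|a\|=1}\max_{x,x'\in X}a^T(x-x')$. We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [19] in the following form. If $L$ is a lattice of rank at most $n$, and every sublattice of $L$ has determinant at least one in its own span, then

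$$\sum_{v\in L}\exp(-\pi\theta^2\|v\|^2)\le\frac32,\qquad\theta=10(\log n+2).\tag{6}$$

**Lemma 8** *If $X\subseteq\{0,1\}^n$ affinely spans $\mathbb R^n$ and $|X|\ge2^k$, then its width is at least*

$$n^{-(n-k)/2}\,2^{-O(n\log\log n)},$$

*where the implied constant is absolute.*

*Proof* Let $V=X-X$. As in Kiefer and Wolfowitz [16], choose a probability distribution on $V$ that maximizes the determinant of $M=n\,\mathbb E[vv^T]$. The matrix $M$ is positive definite. Differentiating $\ln\det M$ as mass is moved toward $v\in V$ gives

$$v^TM^{-1}v\le1.\tag{7}$$

Put $L=M^{-1/2}\mathbb Z^n$ and $s=\theta\sqrt{(\log n)/n}$. Choose a sublattice $L_1$ minimizing $\det(L_1)/s^{\operatorname{rank}L_1}$, where the zero lattice has determinant one. Let $r$ be its rank. Then $\det L_1\le s^r$, and minimality gives $L_1=L\cap\operatorname{span}(L_1)$.

Let $L_2$ be the orthogonal projection of $L$ onto $\operatorname{span}(L_1)^\perp$. A rank-$j$ sublattice $L'$ of $L_2$ has a preimage in $L$ of rank $r+j$ and determinant $\det L_1\det L'$. Minimality therefore gives $\det L'\ge s^j$. Applying (6) to $L_2/s$, we find that the unit ball contains at most

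$$\tfrac32\exp(\pi\theta^2/s^2)=2^{O(n/\log n)}$$

points of $L_2$.

Fix $\bar x\in X$. By (7), for each $x\in X$ the vector $M^{-1/2}(x-\bar x)$ projects to one of these points. Points $x$ with the same projection lie in an $r$-dimensional affine subspace. Such a subspace projects injectively onto some $r$ coordinates, so it contains at most $2^r$ points of $\{0,1\}^n$. Consequently,

$$r\ge k-O(n/\log n).$$

The same projections span $\operatorname{span}(L_2)$ and have norm at most one. Hadamard's inequality gives $\det L_2\le1$. Hence $\det L\le s^r$, and

$$\det M=(\det L)^{-2}\ge\left(\frac n{\theta^2\log n}\right)^r\ge n^k\,2^{-O(n\log\log n)}.\tag{8}$$

On the other hand, $\operatorname{tr}M\le n^2$. The product of the $n-1$ largest eigenvalues of $M$ is thus at most $(n^2/(n-1))^{n-1}\le3n^{n-1}$. For every unit vector $a$,

$$\max_{v\in V}(a^Tv)^2\ge\frac{a^TMa}{n}\ge\frac{\det M}{3n^n}.$$

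Together with (8), this proves the lemma. □

### 4.2 Hiding a deep facet

Alon and Vu [1] proved that for every $m$ there is a nonsingular $m\times m$ matrix with 0–1 entries whose inverse has an entry of absolute value at least $m^{m/2}2^{-O(m)}$. We use this matrix in one set of coordinates and hide a deletion in the others.

**Lemma 9** $\rho_{\rm depth}(n,Q)\ge n^{(n-\log Q)/2}\,2^{-O(n)}$.

*Proof* Put $k=\lceil\log(5Q)\rceil$ and $m=n-k-2$. If $m<1$, the claim follows from $\rho_{\rm depth}\ge1$. Otherwise, take an Alon–Vu matrix $A$ with columns $a_1,\dots,a_m$, ordered so that the last row $c^T$ of $A^{-1}$ contains the large entry. Since $(m/n)^m\ge2^{-n}$, we have $\|c\|\ge n^{m/2}2^{-O(n)}$.

Use coordinates $(x_0,z,t,w)\in\mathbb R\times\mathbb R^k\times\mathbb R\times\mathbb R^m$. Let $X$ consist of the origin, the points $(0,0,0,a_i)$ for $i<m$, and

$$(1,z,0,0),\quad(1,z,1,0),\quad(1,z,0,a_m)\qquad(z\in\{0,1\}^k).$$

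With $s=A^{-1}w$, the polytope $P$ is an iterated pyramid over the product of a cube and a triangle. It is described by

$$0\le z_i\le x_0,\qquad t\ge0,\qquad s\ge0,\qquad t+s_m\le x_0,\qquad x_0+\sum_{i<m}s_i\le1.$$

The point $x^*=(0,0,\frac12,0)$ violates only the facet inequality $t+c^Tw\le x_0$, whose depth is at most $1/(2\|c\|)$.

Choose $u\in\{0,1\}^k$ uniformly and let $D=\{(1,u,1,0)\}$. The inequality

$$t\le\sum_{i:u_i=0}z_i+\sum_{i:u_i=1}(x_0-z_i)\tag{9}$$

is valid for $P_D$. It is tight at the following points:

- the $m$ points of $X$ with $x_0=0$;
- the points $(1,u,0,0)$ and $(1,u,0,a_m)$;
- the $k$ points $(1,u',1,0)$ with $u'$ adjacent to $u$ in the cube.

These $n$ points are affinely independent, and (9) is strict at $(1,u',0,0)$. Thus $P_D$ is full-dimensional and (9) defines a facet. Its normal has squared norm at most $1+k+k^2$, so its depth is at least $1/(2(k+1))$.

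Each vertex is deleted with probability at most $2^{-k}\le1/(5Q)$. By Lemma 2, $\rho_{\rm depth}(n,Q)\ge\|c\|/(k+1)$. □

Here $t\le x_0$ is a supporting inequality for every $P_D$, and it has constant depth. The loss therefore occurs even when tilting starts from a deep cut and a facet of depth $\Omega(1/n)$ is available.

**Theorem 10** *For $n^\gamma\le Q\le2^n$,*

$$n^{(n-\log Q)/2}\,2^{-O(n)}\ \le\ \rho_{\rm depth}(n,Q)\ \le\ n^{(n-\log Q)/2}\,2^{O(n\log\log n)}.$$

*Proof* The lower bound is Lemma 9. For the upper bound, spend at most $Q/2$ calls trying to list $N=\lfloor Q/(4n)\rfloor$ vertices. If there are fewer, then $P$ is known and we return a deepest violated facet.

Otherwise, add $n+1$ affinely independent vertices to the list, obtaining a set $X'$. By Lemma 8, its width $\omega$ satisfies

$$\omega\ge n^{-(n-\log Q)/2}\,2^{-O(n\log\log n)}.$$

Let $x^0$ be the centroid of $\operatorname{conv}(X')$. A triangulation into lattice simplices shows that its coordinates have a common denominator at most $(n+1)!$. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(n+1)$ times the width of the body in that direction. Hence the distance $\sigma(F)$ from $x^0$ to the hyperplane of any facet $F$ of $P$ satisfies

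$$\omega/(n+1)\le\sigma(F)\le\sqrt n.$$

Use Lemma 1(d) to find a facet $F$ through which the segment from $x^0$ to $x^*$ leaves $P$. This segment crosses the hyperplane of a violated facet $G$ after the fraction $\sigma(G)/(\sigma(G)+\operatorname{depth}(G))$ of its length. So $F$ maximizes $\operatorname{depth}(G)/\sigma(G)$ over violated facets. For each such $G$,

$$\operatorname{depth}(F)\ge\frac{\sigma(F)}{\sigma(G)}\operatorname{depth}(G)\ge\frac{\omega}{(n+1)\sqrt n}\operatorname{depth}(G).$$

For $\gamma$ large enough, at most $Q$ calls are used in total. □

## 5 Conclusions and further questions

For 0–1 polytopes given by an oracle, two simple procedures have optimal worst-case guarantees, up to the error factors in Theorems 7 and 10. For area it is random shooting. For depth it is vertex enumeration, followed if necessary by one target cut. No choice of tilting directions improves on them by more than those factors.

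It remains open whether the factor $n^{O(\log n)}$ in (1) can be made polynomial, and whether the factor $2^{O(n\log\log n)}$ in Lemma 8 can be replaced by $2^{O(n)}$. Our lower bounds also use specially built polytopes. Much better selection rules may exist when the mapped problem is known to have more structure, such as a single knapsack row.

## References

1. Alon, N., Vu, V.H.: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Comb. Theory Ser. A **79**, 133–160 (1997)
2. Applegate, D., Bixby, R.E., Chvátal, V., Cook, W.: TSP cuts which do not conform to the template paradigm. In: Computational Combinatorial Optimization, pp. 261–304. Springer (2001)
3. Bárány, I., Pór, A.: On 0–1 polytopes with many facets. Adv. Math. **161**, 209–228 (2001)
4. Bruggmann, S., Zenklusen, R.: Submodular maximization through the lens of linear programming. arXiv:1711.11316
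5. Buchheim, C., Liers, F., Oswald, M.: Local cuts revisited. Oper. Res. Lett. **36**, 430–433 (2008)
6. Cadoux, F.: Computing deep facet-defining disjunctive cuts for mixed-integer programming. Math. Program. **122**, 197–223 (2010)
7. Castillo, F., Ferroni, L.: Preprint on the number of facets of 0/1-polytopes (2026). Cited from memory; details not verified
8. Chen, R., Günlük, O., Lodi, A.: Recovering Dantzig–Wolfe bounds by cutting planes. arXiv:2301.13149
9. Chvátal, V., Cook, W., Espinoza, D.: Local cuts for mixed-integer programming. Math. Program. Comput. **5**, 171–200 (2013)
10. Conforti, M., Wolsey, L.A.: "Facet" separation with one linear program. Math. Program. **178**, 361–380 (2019)
11. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
12. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
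13. Gomory, R.E., Johnson, E.L., Evans, L.: Corner polyhedra and their connection with cutting planes. Math. Program. **96**, 321–339 (2003)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization, 2nd edn. Springer (1993)
15. Jensen, P.M., Korte, B.: Complexity of matroid property algorithms. SIAM J. Comput. **11**, 184–190 (1982)
16. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Can. J. Math. **12**, 363–366 (1960)
17. Lam, T., Postnikov, A.: Alcoved polytopes, I. Discrete Comput. Geom. **38**, 453–478 (2007)
18. Murota, K.: Discrete Convex Analysis. SIAM (2003)
19. Regev, O., Stephens-Davidowitz, N.: A reverse Minkowski theorem. Ann. Math. **199**, 1–49 (2024)
20. Stanley, R.P.: Eulerian partitions of a unit hypercube. In: Aigner, M. (ed.) Higher Combinatorics, p. 49. Reidel (1977)
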